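\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setcitestyle{square}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\def\bB{\mathbb{B}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cR{\mathcal{R}}
\def\cY{\mathcal{Y}}
\def\one{\mathbf{1}}
\def\ty{\widetilde{y}}

\begin{document}
\title{Polynomial-time decoding of random Fourier sketches\\ for compressive $k$-means}
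\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive clustering replaces a dataset by the values of its characteristic function at independent random frequencies. The known guarantees for recovering $k$-means centers from such a sketch require solving a nonconvex or infinite-dimensional problem, and it has been open whether a polynomial-time decoder exists. We construct one for Gaussian frequencies with log-uniformly distributed bandwidths. For any data distribution on the unit ball of $\bR^d$, with no separation assumption, it uses $d\,(k/\delta)^{\cO(1)}$ sketch entries of inverse-polynomial precision and returns centers with risk at most $(\alpha+\gamma)\mathrm{OPT}+\delta$. Here $\gamma>0$ is any constant, and $\alpha$ is the ratio of any polynomial-time algorithm for discrete $k$-means on uncompressed data. We also prove that no single bandwidth allows such a decoder, unless the continuous learning with errors problem is easy.
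\end{abstract}

\section{Introduction}

Many datasets are too large, too scattered or too sensitive to be kept while a model is being fitted. Compressive learning addresses this by averaging a fixed feature map over the data and discarding everything else \citep{gribonval2021compressive,gribonval2021sketching}. The average, called a sketch, can be computed in one pass and merged across machines, and its size does not depend on the number of samples. For clustering, the standard features are the random Fourier features of \citet{rahimi2007random}. The sketch of a distribution $P$ on $\bR^d$ then consists of the numbers
\[
\widehat P(\omega_j)=\bE_{X\sim P}\, e^{i\langle \omega_j,X\rangle},\qquad j=1,\dots,m,
\]
where the frequencies $\omega_j$ are drawn independently from a rotation-invariant law \citep{keriven2017compressive}.

Much is known about the information in such a sketch. \citet{gribonval2021statistical} proved risk bounds for $k$-means with separated centers from $\widetilde\cO(k^2d)$ reweighted Gaussian frequencies, and \citet{belhadji2024revisiting} refined the underlying restricted isometry analysis. These bounds hold for the mixture of $k$ point masses whose sketch is closest to the observed one. Finding this mixture is a nonconvex problem, and \citet{gribonval2021compressive} left open whether it can be replaced by a provably good and computationally efficient algorithm.

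The decoders used in practice are based on matching pursuit \citep{keriven2017compressive}, message passing \citep{byrne2019sketched} and mean shift \citep{belhadji2023sketch}. They have no worst-case guarantees. Convex programs over measures do have recovery guarantees under separation \citep{poon2023geometry}, but the known methods for solving them globally need a grid or a set of particles of size exponential in $d$ \citep{chizat2022sparse}. Polynomial time has been achieved with other kinds of measurements. \citet{huang2015super} recover separated point masses from frequencies that have an additive structure, and streaming algorithms cluster the data from hashed counts of grid cells \citep{braverman2017clustering,hu2018nearly}. Independent rotation-invariant frequencies provide neither.

Decoding can also be viewed as learning a neural network from random examples. The function $\widehat P$ is a shallow network with activation $e^{it}$ and nonnegative outer weights, and its hidden weights are the data points. For Gaussian inputs, \citet{diakonikolas2024implicit} extended a technique of \citet{liu2022clustering} to learn positive combinations of neurons with hidden weights of bounded norm. For hidden weights of norm at least of order $\sqrt d$, even one periodic neuron is cryptographically hard to learn \citep{bruna2021continuous,song2021cryptographic}. Small clusters can only be resolved by large frequencies, which puts us in the second regime. Can a random Fourier sketch nevertheless be decoded in time polynomial in both $k$ and $d$?

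We show that the answer depends on whether the frequencies share one bandwidth.

\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item For Gaussian frequencies with log-uniform bandwidths, we give a polynomial-time decoder that works for every distribution on the unit ball. It lists approximations to the means of all parts of the data of non-negligible mass, and it produces a weighted point set whose distances to this list mimic those of the data (Theorem \ref{thm:summary}). Compressive $k$-means thereby reduces to ordinary discrete $k$-means with an arbitrarily small loss in the approximation ratio (Theorem \ref{thm:kmeans}). As far as we know, no polynomial-time guarantee was previously available for independent rotation-invariant frequencies, even for general separated mixtures of point masses.

\item For Gaussian frequencies with a single bandwidth, we prove that the same guarantee is unattainable under a standard lattice assumption, whichever bandwidth is chosen (Theorem \ref{thm:hard}).
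\end{enumerate}

Section \ref{main} states the results. Section \ref{centers} constructs the list of candidate centers, and Section \ref{clustering} proves the clustering guarantee and the hardness result. We write $|x|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $\bB$ for the unit ball of $\bR^d$, and we identify $\bR^d$ with $\bR^d\times\{0\}\subset\bR^{d+1}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For measures, $Q\le NP$ means that $Q(E)\le NP(E)$ for all Borel sets $E$. The notation $\widetilde\cO$ hides logarithmic factors.

\section{Main results}\label{main}

Let $P$ be a probability measure on $\bB$, for example the empirical distribution of a rescaled dataset. The $k$-means risk of a finite set $S$ and the optimal risk are
\[
\cR_P(S)=\bE_{X\sim P}\dist(X,S)^2,\qquad \cR_P^*=\min_{|S|\le k}\cR_P(S).
\]
The decoder has access to $P$ only through the following object.

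\begin{definition}[Sketch]
Let $g\sim\cN(0,I_d)$, let the bandwidth $s>0$ be independent of $g$, and put $\omega=sg$. For $\xi\in[0,1]$, a \emph{$\xi$-accurate sketch} of $P$ of size $m$ consists of $m$ independent copies of a triple $(s,g,Z)$ in which $|Z-\widehat P(\omega)|\le\xi$ almost surely. The sketch has a \emph{single bandwidth} if $s$ is constant. It is \emph{log-uniform with range $M$} if $\log s$ is uniform on $[0,\log M]$.
\end{definition}

The definition covers exact sketches and sketches whose entries are rounded to $\cO(\log(2/\xi))$ bits. Our running times count arithmetic operations, evaluations of elementary functions and draws of uniform or Gaussian variables. An eigendecomposition of a symmetric $n\times n$ matrix is charged $\cO(n^3)$.

Our first theorem does not involve $k$. It extracts from the sketch a set of candidate centers and a finitely supported substitute for the data.

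\begin{theorem}\label{thm:summary}
For every $\gamma\in(0,1)$ there are constants $C,N_0$ and a randomized decoder with the following property. Let $\varepsilon\in(0,1)$ and $N\ge\max\{N_0,2+\log_2(1/\varepsilon)\}$, and let $P$ be any probability measure on $\bB$. Given an $N^{-C}$-accurate sketch of $P$ of size $\lceil dN^C\rceil$, log-uniform with range $N/\varepsilon$, the decoder runs in time $d^3N^{\cO(1)}$. It returns a set $L\subset\bB$ containing $0$ and a probability measure $\nu$ on $B(0,2)\subset\bR^{d+1}$, each with at most $N^C$ points. With probability at least $1-1/N$, the following both hold.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For every $r\ge0$ and every probability measure $Q\le NP$ supported in a ball of radius $r$, the mean of $Q$ is within distance $\gamma r+\varepsilon$ of $L$.
\item There is a coupling of $X\sim P$ and $Y\sim\nu$ under which, with probability at least $1-1/N$,
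\[
\big||Y-u|-|X-u|\big|\le\gamma|X-u|+\varepsilon,\qquad\forall u\in L.
\]
\end{enumerate}
\end{theorem}

Suppose for instance that $P$ is a mixture of $k$ point masses. Part (a) with $r=0$ locates every atom of mass at least $1/N$ up to $\varepsilon$. Part (b) then gives $\bP(|X-Y|>4\varepsilon)\le(k+1)/N$. Thus the mixture is recovered without any separation, and the sketch size, the inverse precision and the running time are only polylogarithmic in $1/\varepsilon$.

In \emph{discrete $k$-means}, one is given a weighted point set and a finite set of candidates in a Euclidean space, and one must choose at most $k$ candidates of minimal risk. Any algorithm for this problem can be run on $(\nu,L)$.

\begin{theorem}\label{thm:kmeans}
Suppose that discrete $k$-means has a polynomial-time $\alpha$-approximation algorithm for a constant $\alpha$, and let $\gamma\in(0,1)$. There is a constant $C$ such that, for all $d,k\ge1$ and $\delta\in(0,1/2)$, one can choose $M,m,\xi$ with $M,\,m/d,\,1/\xi\le(k/\delta)^C$ and a decoder running in time $(dk/\delta)^{\cO(1)}$ for which the following holds. For every $P$ on $\bB$, given a $\xi$-accurate sketch of size $m$, log-uniform with range $M$, the decoder returns a set $S$ of at most $k$ points such that
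\[
\cR_P(S)\le(\alpha+\gamma)\cR_P^*+\delta
\]
with probability at least $1-\delta$.
\end{theorem}

One may take $\alpha=6.36$ by \citet{ahmadian2017better}, and any better algorithm for discrete $k$-means improves the ratio accordingly. A ratio arbitrarily close to one cannot be expected, since $k$-means is APX-hard even with full access to the data \citep{awasthi2015hardness}.

The linear dependence of $m$ on $d$ is optimal. The ball $\bB$ contains $2^d$ points at mutual distance at least $1/2$, while for fixed frequencies a rounded sketch takes at most $(\cO(1)/\xi)^{2m}$ values. Hence, already for $k=1$ and $\delta<1/16$, the size must be at least of order $d/\log(2/\xi)$. In two other respects Theorem \ref{thm:kmeans} is weaker than the bounds of \citet{gribonval2021statistical} for inefficient decoders. The exponent of $k$ is a large constant depending on $\gamma$, and the guarantee holds with high probability for each $P$, rather than for all $P$ at once. We do not know whether independent rotation-invariant frequencies can be decoded in polynomial time when $m=\widetilde\cO(kd)$.

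Finally, we show that the bandwidth has to vary. In the continuous learning with errors problem $\mathrm{CLWE}_{\beta,\kappa}$, one receives polynomially many independent pairs $(y,z)$ with $y\sim\cN(0,I_d/(2\pi))$. The task is to decide whether $z$ is uniform on $\bR/\bZ$ and independent of $y$, or
\begin{equation}\label{clwe}
z=\kappa\langle y,w\rangle+e \pmod 1,\qquad e\sim\cN(0,\beta^2/(2\pi)),
\end{equation}
for one hidden, uniformly random unit vector $w$. \citet{bruna2021continuous} proved that if $\beta\in(0,1)$, $\kappa\ge2\sqrt d$ and $\kappa/\beta$ is polynomially bounded, then an efficient algorithm for this problem yields an efficient quantum algorithm that approximates the worst-case lattice problems GapSVP and SIVP within polynomial factors.

\begin{theorem}\label{thm:hard}
Fix $a\ge1$, and let $k=d$, $m\le d^a$ and $\xi=d^{-a}$. Let $s=s(d)>0$ be any efficiently computable bandwidth. Suppose that a polynomial-time decoder has the following property for all large $d$. For every $P$ supported on at most $k$ points of $\bB$ and every $\xi$-accurate sketch of $P$ of size $m$ with the single bandwidth $s$, it returns, with probability at least $2/3$, a set $S$ with $|S|\le k$ and $\cR_P(S)\le d^{-7}$. Then $\mathrm{CLWE}_{\beta,\kappa}$ with $\beta=d^{-a-1}$ and $\kappa=2\sqrt d$ can be solved in polynomial time with advantage $2/3-o(1)$.
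\end{theorem}

These instances have $\cR_P^*=0$, so the hardness applies to every approximation ratio. Theorem \ref{thm:kmeans} with $\delta=d^{-7}$ solves the same instances from a log-uniform sketch, with $m$, $1/\xi$ and the running time all polynomial in $d$.

\section{Candidate centers}\label{centers}

This section proves part (a) of Theorem \ref{thm:summary}. We first show that the sketch gives access to moments of logarithmic order of the data near any chosen point. We then turn these moments into a list of means, and finally pass from coarse scales to fine ones.

Until the end of the proof of Theorem \ref{thm:summary}, we fix $\gamma\le1/100$. We prove the theorem with $38\gamma$ in place of $\gamma$, which suffices. Implied constants depend only on $\gamma$, the parameter $N$ is sufficiently large, and a quantity is called \emph{polynomial} if it is at most $N^{\cO(1)}$. Put
\[
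\ell=\log N,\qquad J=\lceil\log_2(1/\varepsilon)\rceil,\qquad r_j=2^{-j}\quad(0\le j\le J),
\]
so that $J+1\le N$ and $\varepsilon/2<r_J\le\varepsilon$.

The decoder splits the sketch into polynomially many batches and uses a new batch at each stage. Conditionally on the earlier stages, the quantities to be estimated are therefore fixed. The batch size and the accuracy $\xi$ are chosen after all other parameters. If a list or a computation exceeds the polynomial bound proved for it, the decoder stops with a trivial output.

\subsection{Local moments}

Fix $c\in\bR^d$ and $r\in\{r_0,\dots,r_J\}$. Let $\tau=r^2s^2$ and $\cE=\{\ell\le\tau\le\ell+1\}$. The corresponding values of $s$ lie in $[1,N/\varepsilon]$, so
\[
p:=\bP(\cE)=\frac{\log(1+1/\ell)}{2\log(N/\varepsilon)}\ge N^{-2}.
\]
The function $\rho(y)=\bE[e^{-\tau|y|^2/2}\mid\cE]$ satisfies
\begin{equation}\label{rho}
e^{-(\ell+1)|y|^2/2}\le\rho(y)\le e^{-\ell|y|^2/2}.
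\end{equation}
We define the local measure $\mu=\mu_{c,r}$ by $\int f\,d\mu=\bE_{X\sim P}\,(f\rho)((X-c)/r)$. By (\ref{rho}),
\begin{equation}\label{decay}
\int e^{\ell|y|^2/2}\,d\mu(y)\le1.
\end{equation}
For a vector $y$ we write $\ty=(1,y)$.

\begin{lemma}\label{lem:moments}
For every constant $a\ge1$ there is a constant $C$ such that, if $\xi\le N^{-C}$, a batch of $dN^C$ entries suffices to estimate either of the following with error at most $N^{-a}$ and failure probability at most $N^{-a}$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The number $\int f\,d\mu$, where $f(y)=\langle F,\ty^{\otimes n}\rangle$ for a real tensor $F$ with $\|F\|_F\le1$ and $n\le a\ell$. The estimator evaluates $f$ at one complex point per entry.
\item The matrix $\int yy^\top d\mu$, with the error measured in operator norm.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the classical representation of Hermite polynomials by complex Gaussian averages. For each entry, draw an independent $h\sim\cN(0,I_d)$ and set
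\[
\zeta=(h-ig)/\sqrt\tau,\qquad \Xi=p^{-1}\one_\cE\, Z e^{-i\langle\omega,c\rangle}.
\]
Given $\tau$, the coordinates of $\zeta$ are independent circular complex Gaussians. Hence the monomials $\zeta^\sigma$ are orthogonal and $\bE|\zeta^\sigma|^2=\sigma!\,(2/\tau)^{|\sigma|}$, where $|\sigma|$ is the degree. In particular, $\bE f(y+\zeta)=f(y)$ for every polynomial $f$. Shifting $g$ by $i\sqrt\tau y$ gives
\[
\bE\big[e^{i\sqrt\tau\langle g,y\rangle}f(\zeta)\,\big|\,\tau\big]
=e^{-\tau|y|^2/2}\,\bE[f(y+\zeta)\mid\tau]=e^{-\tau|y|^2/2}f(y).
\]
For $y=(X-c)/r$ we have $\langle\omega,X-c\rangle=\sqrt\tau\langle g,y\rangle$. Averaging over $X$ and $\tau$, we obtain
\begin{equation}\label{bias}
\Big|\bE\re(\Xi f(\zeta))-\int f\,d\mu\Big|\le\xi\,\bE\big[|f(\zeta)|\,\big|\,\cE\big].
\end{equation}

In case (i), the coefficient $f_\sigma$ of $y^\sigma$ is a sum of at most $n^{|\sigma|}/\sigma!$ entries of $F$, and different monomials use disjoint sets of entries. By the Cauchy--Schwarz inequality, on $\cE$,
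\[
\bE\big[|f(\zeta)|^2\,\big|\,\tau\big]=\sum_\sigma f_\sigma^2\,\sigma!\,(2/\tau)^{|\sigma|}
\le(1+2n/\ell)^n\|F\|_F^2\le(1+2a)^{a\ell}.
\]
This bound is polynomial and does not depend on $d$. Since $|\Xi|\le2N^2\one_\cE$, Chebyshev's inequality and (\ref{bias}) show that the batch average of $\re(\Xi f(\zeta))$ has the required accuracy.

In case (ii), we average the symmetric matrices $\re(\Xi\zeta\zeta^\top)$. For a unit vector $u$, the variable $\re(\Xi\langle u,\zeta\rangle^2)$ has sub-exponential norm $\cO(N^2)$, and its bias is at most $2\xi$ by (\ref{bias}). The claim follows from Bernstein's inequality and a union bound over a $1/4$-net of the sphere with at most $9^d$ points \citep[Sections 2.8 and 4.4]{vershynin2018high}.
\end{proof}

By enlarging $a$, we can estimate polynomially many such quantities from one batch, to any prescribed inverse-polynomial accuracy and failure probability.

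\subsection{Search near a given point}

We will repeatedly compress a second moment matrix by the following observation.

\begin{lemma}\label{lem:pca}
Let $\Sigma\succeq0$ with $\tr\Sigma\le B$, and let $\widehat\Sigma$ be symmetric with $\|\widehat\Sigma-\Sigma\|\le B/K$. Let the columns of $U$ be the top $K$ orthonormal eigenvectors of $\widehat\Sigma$, or all of them if there are fewer. Then $u^\top\Sigma u\le3B|u|^2/K$ whenever $U^\top u=0$.
\end{lemma}

\begin{proof}
For a unit vector $u$ with $U^\top u=0$, Weyl's inequality gives $u^\top\Sigma u\le\lambda_{K+1}(\widehat\Sigma)+B/K\le\lambda_{K+1}(\Sigma)+2B/K\le3B/K$.
\end{proof}

The next lemma is the main part of the decoder. The compression of high-order tensors in Step 3 is the iterated projection technique of \citet{liu2022clustering} and \citet{diakonikolas2024implicit}. Their moment tensors have low rank. Ours do not, and we show that control of the discarded directions in operator norm is enough. Step 2 uses maximum entropy duality \citep{dudik2007maximum}, and reweighting a measure by a sum of squares is familiar from \citet{barak2015dictionary}.

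\begin{lemma}\label{lem:local}
Given $c$ and $r$, the decoder can use $\cO(\ell)$ batches and time $d^3N^{\cO(1)}$ to compute a list of polynomially many points with the following property. With probability at least $1-N^{-10}$, simultaneously for all probability measures $Q\le NP$ supported in $B(c,21r)$, the mean of $Q$ is within distance $14\gamma r$ of the list.
\end{lemma}

\begin{proof}
We work in the coordinates $y=(x-c)/r$. Put $\Lambda=222\ell$. By (\ref{rho}), $\rho\ge N^{-221}$ on $B(0,21)$. Thus every $Q$ under consideration becomes a probability measure on $B(0,21)$ with
\begin{equation}\label{dominated}
Q\le e^\Lambda\mu.
\end{equation}
We denote its mean by $v$. None of the parameters or random events below depends on $Q$.

\textbf{Step 1.} Reducing the dimension. By (\ref{decay}), the matrix $\int yy^\top d\mu$ has trace at most one. We estimate it by Lemma \ref{lem:moments}(ii) and apply Lemma \ref{lem:pca} with $K_0=\lceil3e^\Lambda/\gamma^2\rceil$ eigenvectors. For a unit vector $u$ orthogonal to them,
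\[
\langle u,v\rangle^2\le e^\Lambda\int\langle u,y\rangle^2d\mu\le\gamma^2.
\]
So $v$ is within $\gamma$ of its projection onto their span. We replace $\mu$, $Q$ and $v$ by their projections, written in an orthonormal basis of this span. This preserves (\ref{decay}), (\ref{dominated}) and $|v|\le21$. Lemma \ref{lem:moments}(i) still applies, because a tensor in the new coordinates has the same Frobenius norm in the old ones. The dimension is now $n\le K_0$, and it remains to approximate $v$ up to $13\gamma$.

\textbf{Step 2.} Writing $v$ as a reweighted mean. Let $\Phi(\theta)=\int e^{\langle\theta,y-v\rangle}d\mu$. Then $\Phi(0)\le1$, and $\Phi\ge e^{-\Lambda}$ by (\ref{dominated}) and Jensen's inequality. Therefore $\log\Phi(\theta)+\gamma|\theta|$ has a minimizer $\theta$, which satisfies
\[
|\theta|\le\Theta:=\Lambda/\gamma,\qquad|\nabla\log\Phi(\theta)|\le\gamma.
\]
Define $q(y)=\Phi(\theta)^{-1/2}e^{\langle\theta,y-v\rangle/2}=b\,e^{\langle\theta,y\rangle/2}$. Then $\int q^2\ty\,d\mu=(1,v+\nabla\log\Phi(\theta))$, so
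\begin{equation}\label{tilt}
\Big|\int q^2\ty\,d\mu-(1,v)\Big|\le\gamma,\qquad b\,e^{|\theta|/2}\le B_0:=e^{\Lambda/2+11\Theta}.
\end{equation}
We use the norm $\|f\|_*^2=\int f^2|\ty|\,d\mu$. Since $|\ty|\le e^{|y|}$, (\ref{decay}) gives
\[
\int e^{2\Theta|y|}|\ty|\,d\mu\le B_1:=e^{(2\Theta+1)^2/(2\ell)}.
\]
Both $B_0$ and $B_1$ are polynomial, and $\|q\|_*\le B_0\sqrt{B_1}$. Let $q_T(y)=b\sum_{t=0}^T\langle\theta/2,y\rangle^t/t!$. The inequality $\sum_{t>T}x^t/t!\le2^{-T}e^{2x}$ for $x\ge0$ shows that $\|q-q_T\|_*\le2^{-T}B_0\sqrt{B_1}$. We fix $T=\cO(\ell)$ such that
\begin{equation}\label{taylor}
\|q-q_T\|_*\le\eta:=\frac{\gamma}{8B_0\sqrt{B_1}}.
\end{equation}

\textbf{Step 3.} Compressing the polynomials of degree $T$. By (\ref{decay}),
\[
\int|\ty|^{4T+2}d\mu\le B_2:=\sup_{x\ge0}\,(1+x)^{2T+1}e^{-\ell x/2}\le e^{\ell/2}\Big(\frac{4T+2}{\ell}\Big)^{2T+1},
\]
which is polynomial. Let $K$ be a polynomial integer, to be chosen below. Starting from $\phi_0=1$, the decoder defines vector-valued polynomials
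\[
\psi_t(y)=\phi_{t-1}(y)\otimes\ty,\qquad\phi_t(y)=U_t^\top\psi_t(y),\qquad t=1,\dots,T.
\]
Here $U_t$ is given by Lemma \ref{lem:pca}, applied with $B=B_2$ to an estimate of $\int\psi_t\psi_t^\top d\mu$ from a new batch. Since each $U_t$ has orthonormal columns, we have $|\phi_t|\le|\psi_t|\le|\ty|^t$, and every coordinate of $\psi_t$ or $\phi_t$ has the form $\langle F,\ty^{\otimes t}\rangle$ with $\|F\|_F=1$. The recursion evaluates these coordinates at a complex point in polynomial time, without forming $F$. The matrix has at most $K^2(n+1)^2$ entries, so Lemma \ref{lem:moments}(i) supplies the required estimate. We write $\phi=\phi_T$.

We claim that for all unit vectors $b_1,\dots,b_T\in\bR^{n+1}$ there is $a_T$ with $|a_T|\le1$ and
\begin{equation}\label{product}
\Big\|\prod_{t=1}^T\langle b_t,\ty\rangle-\langle a_T,\phi\rangle\Big\|_*\le T\sqrt{B_2}\,(3/K)^{1/4}.
\end{equation}
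Put $a_0=1$ and $a_t=U_t^\top(a_{t-1}\otimes b_t)$, and consider
\[
e_t=\langle a_{t-1},\phi_{t-1}\rangle\langle b_t,\ty\rangle-\langle a_t,\phi_t\rangle
=\big\langle(I-U_tU_t^\top)(a_{t-1}\otimes b_t),\psi_t\big\rangle.
\]
We have $|e_t|\le|\ty|^t$, and $\int e_t^2d\mu\le3B_2/K$ by Lemma \ref{lem:pca}. The difference in (\ref{product}) equals $\sum_te_t\prod_{t'>t}\langle b_{t'},\ty\rangle$. The squared norm of the $t$-th term is at most
\[
\int e_t^2\,|\ty|^{2(T-t)+1}d\mu\le\int|e_t|\,|\ty|^{2T+1}d\mu\le(3B_2/K)^{1/2}B_2^{1/2},
\]
and the claim follows.

The polynomial $q_T$ is a linear combination of such products, with each $b_t$ equal to $(1,0)$ or $(0,\theta/|\theta|)$. By (\ref{tilt}), the absolute values of its coefficients sum to at most $B_0$. Choose $K$ so that $B_0T\sqrt{B_2}(3/K)^{1/4}\le\eta$. By (\ref{taylor}) and (\ref{product}), there is $a$ with $|a|\le B_0$ and $\|q-\langle a,\phi\rangle\|_*\le2\eta$. Consequently,
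\[
\Big|\int\big(q^2-\langle a,\phi\rangle^2\big)\ty\,d\mu\Big|\le2\eta\big(2\eta+2B_0\sqrt{B_1}\big)\le\gamma.
\]
Let $\cK=\{A\succeq0:\tr A\le B_0^2\}$. For $A\in\cK$, put $W_A=\phi^\top A\phi$ and
\[
\cM(A)=(\cM_0(A),\cM_1(A))=\Big(\int W_A\,d\mu,\ \int W_A\,y\,d\mu\Big).
\]
Together with (\ref{tilt}), we have shown that $A_v=aa^\top\in\cK$ satisfies
\begin{equation}\label{feasible}
|\cM(A_v)-(1,v)|\le2\gamma.
\end{equation}

\textbf{Step 4.} Identifying reweighted means by a random projection. For $A\in\cK$ we have $0\le W_A\le B_0^2|\ty|^{2T}$. Since $\log B_0$ and $T$ are $\cO(\ell)$, there is a constant $R_1$ such that $B_0^2|\ty|^{2T+1}\le e^{\ell|y|^2/2}$ for $|y|\ge R_1$. By (\ref{decay}), every $A\in\cK$ with $\cM_0(A)\le2$ therefore satisfies $\int W_A|y|\,d\mu\le R:=2R_1+1$.

Let $\lambda=\gamma^2/(2R)^2$, and draw $G\in\bR^{D\times n}$ with independent $\cN(0,1/D)$ entries. Define
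\[
E(y,y')=\big(|\langle Gy,Gy'\rangle-\langle y,y'\rangle|-\lambda|y||y'|\big)_+,\qquad
\bar E=B_0^4\iint|\ty|^{2T}|\ty'|^{2T}E\,d\mu\,d\mu.
\]
The variable $\langle Gy,Gy'\rangle$ is an average of $D$ independent variables with mean $\langle y,y'\rangle$ and sub-exponential norm $\cO(|y||y'|)$. The Bernstein and Cauchy--Schwarz inequalities give $\bE E(y,y')=\cO(|y||y'|e^{-c_0\lambda^2D})$ for an absolute $c_0>0$. Hence $\bE\bar E=\cO(B_0^4B_2^2e^{-c_0\lambda^2D})$. Also $\bE\|G\|_F^2=n$. By Markov's inequality, for a suitable $D=\cO(\ell)$, with probability at least $1-N^{-11}$ we have $\bar E\le\gamma^2$ and $\|G\|$ is polynomial.

On this event, take $A,A'\in\cK$ with $\cM_0(A),\cM_0(A')\le2$. Put $f=W_A-W_{A'}$ and $w=\cM_1(A)-\cM_1(A')=\int fy\,d\mu$. Then $|f|\le B_0^2|\ty|^{2T}$ and $\int|f||y|\,d\mu\le2R$, so
\begin{equation}\label{jl}
\big||Gw|^2-|w|^2\big|=\Big|\iint f(y)f(y')\big(\langle Gy,Gy'\rangle-\langle y,y'\rangle\big)d\mu\,d\mu\Big|\le\lambda(2R)^2+\bar E\le2\gamma^2.
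\end{equation}

\textbf{Step 5.} Searching in the projected space. The linear map $\cM$ is determined by the polynomially many moments $\int\phi^{(i)}\phi^{(j)}\ty^{(l)}d\mu$, where superscripts denote coordinates. Using Lemma \ref{lem:moments}(i), the decoder obtains a linear map $\widehat\cM$ with $|\widehat\cM-\cM|\le\gamma/(1+\|G\|)$ on $\cK$. It then enumerates the points $z$ of $(\gamma/\sqrt D)\bZ^D\cap B(0,31)$. By comparing volumes, there are $e^{\cO(D)}$ of them, which is polynomial. For each $z$, it minimizes the convex function
\[
A\mapsto|\widehat\cM_0(A)-1|+|G\widehat\cM_1(A)-z|
\]
over $\cK$ up to an additive error $\gamma$, and adds $\widehat\cM_1(A)$ to the list. The projected subgradient method does this in polynomial time, because the Lipschitz constant and the diameter of $\cK$ are polynomial.

By (\ref{feasible}) and (\ref{jl}) with $A'=0$, we have $|G\cM_1(A_v)|\le30$. So some enumerated $z$ is within $\gamma$ of $G\cM_1(A_v)$. For this $z$, the objective at $A_v$ is at most $5\gamma$, and the computed matrix $A$ has objective at most $6\gamma$. It follows that $\cM_0(A)\le1+7\gamma\le2$ and $|G(\cM_1(A)-\cM_1(A_v))|\le8\gamma$. Now (\ref{jl}) gives $|\cM_1(A)-\cM_1(A_v)|\le10\gamma$, and (\ref{feasible}) gives $|\widehat\cM_1(A)-v|\le13\gamma$.

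We have used $T+2$ batches, and we may require that all their estimates be accurate with probability at least $1-N^{-11}$. Step 1 takes time $d^3N^{\cO(1)}$ and dominates the dependence on $d$.
\end{proof}

\subsection{From coarse to fine scales}

Lemma \ref{lem:local} needs a starting point within distance $\cO(r)$ of $Q$. As in sparse Fourier algorithms \citep{hassanieh2012nearly}, we take it from the previous scale. To keep the lists from growing, we discard points at which the kernel density estimate is small. This density is also the function explored by the decoder of \citet{belhadji2023sketch}.

\begin{lemma}\label{lem:list}
The decoder can compute a set $L\subset\bB$ of polynomial size with $0\in L$, such that the following holds with probability at least $1-2N^{-2}$. Every probability measure $Q\le NP$ supported in a ball of radius $r$ has its mean within distance $28\gamma r+\varepsilon$ of $L$.
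\end{lemma}

\begin{proof}
Call a ball \emph{heavy} if its $P$-mass is at least $1/N$. We construct sets $\cA_0,\dots,\cA_J$ such that
\begin{equation}\label{invariant}
|\cA_j|\le N^7,\qquad\dist(v,\cA_j)\le20r_j\quad\text{whenever $B(v,r_j)$ is heavy}.
\end{equation}
We may take $\cA_0=\{0\}$, since a heavy ball meets $\bB$. Given $\cA_j$, apply Lemma \ref{lem:local} with radius $r_j$ to each $c\in\cA_j$, and let $\cC_j$ be the union of the resulting lists. If $Q\le NP$ is supported in a ball of radius $r_j$, then this ball is heavy, so it lies in $B(c,21r_j)$ for some $c\in\cA_j$. Hence
\begin{equation}\label{scale j}
\dist(\bE_QX,\cC_j)\le14\gamma r_j.
\end{equation}

To obtain $\cA_{j+1}$, estimate the total mass of $\mu_{c,r_j}$ up to $N^{-6}$ for each $c\in\cC_j$, using Lemma \ref{lem:moments}(i) with $f=1$. Keep the points whose estimate is at least $2N^{-6}$, and let $\cA_{j+1}$ be a maximal subset of them with mutual distances greater than $8r_j$. By (\ref{rho}), a kept point satisfies $P(B(c,4r_j))\ge N^{-6}-N^{-8}\ge N^{-7}$. These balls are disjoint for $c\in\cA_{j+1}$, so $|\cA_{j+1}|\le N^7$.

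Suppose that $B(v,r_{j+1})$ is heavy. Then so is $B(v,r_j)$. Applying (\ref{scale j}) to $P$ conditioned on the latter ball, we find $c\in\cC_j$ with $|c-v|\le2r_j$. By (\ref{rho}), the mass of $\mu_{c,r_j}$ is at least $N^{-1}e^{-9(\ell+1)/2}\ge3N^{-6}$, so $c$ is kept. Therefore $\dist(v,\cA_{j+1})\le10r_j=20r_{j+1}$, which proves (\ref{invariant}).

Lemma \ref{lem:local} is called at most $(J+1)N^7\le N^8$ times, and we may require that all the mass estimates be accurate with probability at least $1-N^{-2}$. Let $L$ consist of $0$ and the projections onto $\bB$ of all points in $\bigcup_j\cC_j$. In the statement we may assume $r\le1$, because $Q$ is supported in $\bB$. The largest $j\le J$ with $r_j\ge r$ satisfies $r_j\le2r+\varepsilon$. Projecting onto $\bB$ does not increase the distance to $\bE_QX\in\bB$, so (\ref{scale j}) gives the result.
\end{proof}

\section{Clustering risk}\label{clustering}

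The set $L$ is an approximate centroid set in the spirit of \citet{matousek2000approximate}. To select $k$ of its points, we need to know how the distances from the data to $L$ are distributed. Subsection \ref{upper} estimates this distribution and proves Theorems \ref{thm:summary} and \ref{thm:kmeans}. Subsection \ref{lower} proves Theorem \ref{thm:hard}.

\subsection{Upper bounds}\label{upper}

We first show that polynomially many points realize all patterns of distances to $L$. The device of storing a residual in one extra coordinate is from \citet{sohler2018strong}.

\begin{lemma}\label{lem:patterns}
Given $L$, one can compute a set $\cY\subset B(0,2)\subset\bR^{d+1}$ of polynomial size with $0\in\cY$, such that for every $x\in\bB$ some $y\in\cY$ satisfies
\[
\big||y-u|-|x-u|\big|\le6\gamma(|x-u|+r_J),\qquad\forall u\in L.
\]
\end{lemma}

\begin{proof}
Consider each $c\in L$, each $0\le j\le J$, and each subspace $V$ spanned by at most $\gamma^{-2}$ vectors $u-c$ with $u\in L$. Put into $\cY$ a $\gamma r_j$-net of the ball of radius $r_j$ about $c$ in $(c+V)\times\bR$. This affine space has bounded dimension, so a grid gives a net of bounded size. Also add $0$. The resulting set has polynomial size.

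Let $c\in L$ be nearest to $x$, and put $z=x-c$ and $\Delta=|z|\le1$. Start with $V=\{0\}$, and let $w$ denote the projection of $z$ onto $V$. As long as some $u\in L$ has $|\langle z-w,u-c\rangle|>\gamma\Delta|u-c|$, add $u-c$ to $V$. Each addition decreases $|z-w|^2$ by more than $\gamma^2\Delta^2$, so there are at most $\gamma^{-2}$ additions. At the end, the point $y_0=(c+w,|z-w|)$ has $|y_0-c|=\Delta$. Since $\Delta\le|x-u|$ and $|u-c|\le2|x-u|$,
\[
\big||y_0-u|^2-|x-u|^2\big|=2|\langle z-w,u-c\rangle|\le4\gamma|x-u|^2.
\]
Hence $\big||y_0-u|-|x-u|\big|\le4\gamma|x-u|$. The largest $j\le J$ with $r_j\ge\Delta$ satisfies $r_j\le2\Delta+r_J$. We take for $y$ the point nearest to $y_0$ in the net for $(c,j,V)$.
\end{proof}

The idea of the next proof is as follows. The pattern of $X$ can be read off from a noisy Gaussian projection $GX$ of dimension $\cO(\ell)$, and Fourier inversion in this dimension costs only a polynomial factor. The sketch has no frequencies in the row space of a fixed $G$. However, we only need an average over $G$, and each frequency can be completed to a matrix $G$ of its own.

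\begin{proof}[Proof of Theorem \ref{thm:summary}]
Part (a) is Lemma \ref{lem:list}. For part (b), we condition on $L$ and use one more batch.

\textbf{Step 1.} Defining an ideal coupling. Let $D\ge\ell$ be of order $\ell$, and put $\sigma_j=\gamma r_j/\sqrt D$. Let $X\sim P$, let $G\in\bR^{D\times d}$ have independent $\cN(0,1/D)$ entries, and let $w_0,\dots,w_J\sim\cN(0,I_D)$, all independent. Define
\[
V_J=GX+\sigma_Jw_J,\qquad V_{j-1}=V_j+\sqrt3\,\sigma_jw_{j-1},
\]
so that $V_j-GX\sim\cN(0,\sigma_j^2I_D)$. Call $j$ \emph{active} if $V_j\in\Omega_j:=\bigcup_{u\in L}B(Gu,2r_j)$. Set $Y_{-1}=0$. For $j=0,\dots,J$, set $Y_j=Y_{j-1}$ if $j$ is not active. Otherwise let $Y_j$ be the first point $y\in\cY$, in a fixed order, that minimizes
\begin{equation}\label{criterion}
\max_{u\in L}\frac{\big||y-u|-|V_j-Gu|\big|}{|V_j-Gu|+r_J}.
\end{equation}

If $D/\ell$ is a large enough constant, Gaussian concentration and a union bound show that, with probability at least $1-1/(2N)$,
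\[
\big||G(X-u)|-|X-u|\big|\le\gamma|X-u|\quad\forall u\in L,\qquad|V_j-GX|\le2\gamma r_j\quad\forall j.
\]
On this event, every $j$ with $r_j\ge\dist(X,L)$ is active, and $j=0$ is such an index. The last active index $j$ therefore has $r_j\le2\dist(X,L)+r_J$. Writing $t_u=|X-u|+r_J$, we obtain
\[
\big||V_j-Gu|-|X-u|\big|\le5\gamma t_u,\qquad t_u/2\le|V_j-Gu|+r_J\le3t_u/2.
\]
By Lemma \ref{lem:patterns}, the minimum of (\ref{criterion}) is at most $22\gamma$. Since $Y_J=Y_j$, it follows that
\begin{equation}\label{coupling}
\big||Y_J-u|-|X-u|\big|\le33\gamma t_u+5\gamma t_u\le38\gamma|X-u|+\varepsilon,\qquad\forall u\in L.
\end{equation}
It remains to estimate the law of $Y_J$ up to $1/(2N)$ in total variation.

\textbf{Step 2.} Expressing this law through $\widehat P$. For $y\in\cY$,
\begin{equation}\label{telescope}
\bP(Y_J=y)=\one\{y=0\}+\sum_{j=0}^J\bE\big[\one\{Y_j=y\}-\one\{Y_{j-1}=y\}\big].
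\end{equation}
Fix $j$ and $y$. The expression in brackets is a computable function $\Psi(G,V_j,w)\in[-1,1]$, where $w=(w_0,\dots,w_{j-1})$ is independent of $(G,V_j)$. It vanishes unless $V_j\in\Omega_j$. Given $G$, the density of $V_j$ at $v$ is
\[
(2\pi\sigma_j^2)^{-D/2}\,\bE_X\,e^{-|GX-v|^2/(2\sigma_j^2)}
=(2\pi\sigma_j^2)^{-D/2}\,\bE_z\re\big(\widehat P(G^\top z)e^{-i\langle z,v\rangle}\big),
\]
where $z\sim\cN(0,\sigma_j^{-2}I_D)$ is independent of $G$. Draw $u\in L$ uniformly and then $v\in B(Gu,2r_j)$ uniformly. Let $n(v)\ge1$ be the number of $u'\in L$ with $v\in B(Gu',2r_j)$. The $j$-th term of (\ref{telescope}) then equals
\begin{equation}\label{inversion}
H\,\bE\Big[\frac{\Psi(G,v,w)}{n(v)}\re\big(\widehat P(G^\top z)e^{-i\langle z,v\rangle}\big)\Big],\qquad
H=\frac{|L|\vol B(0,2r_j)}{(2\pi\sigma_j^2)^{D/2}}.
\end{equation}
Since $\Gamma(D/2+1)\ge(D/(2e))^{D/2}$, we have $H\le|L|(4/\gamma)^D$, which is polynomial.

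\textbf{Step 3.} Estimating (\ref{inversion}). Given an entry $(s,g,Z)$, draw a uniform unit vector $\theta\in\bR^D$ and a standard Gaussian matrix $G'\in\bR^{D\times d}$, and set
\[
z=s\sqrt D\,\theta,\qquad G=D^{-1/2}\big(\theta g^\top+(I-\theta\theta^\top)G'\big).
\]
Then $G$ has independent $\cN(0,1/D)$ entries, it is independent of $z$, and $G^\top z=sg=\omega$. The vector $z$ would have the required law if $s$ were distributed as $\chi_D/(\gamma r_j)$, where $\chi_D$ is the norm of a standard Gaussian vector in $\bR^D$. Let $\varrho(s)$ be the ratio of this density to the actual density of $s$ on $[1,N/\varepsilon]$. The density of $\log\chi_D$ is at most $D$, so $\varrho\le D\log(N/\varepsilon)$ is polynomial. The decoder draws $v$ and $w$ as in Step 2 for each entry, and averages
\[
H\varrho(s)\,\frac{\Psi(G,v,w)}{n(v)}\re\big(Ze^{-i\langle z,v\rangle}\big)
\]
over the batch. These variables are independent and polynomially bounded.

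If $\chi_D\in[1,D]$, then $\chi_D/(\gamma r_j)\in[1,N/\varepsilon]$. Hence their mean differs from (\ref{inversion}) by at most
\[
H\xi+H\,\bP(\chi_D\notin[1,D])\le H\xi+H\big((e/D)^{D/2}+e^{-(D-\sqrt D)^2/2}\big).
\]
As $D\ge\log N$, the last term decays faster than any power of $N$. By Hoeffding's inequality, all terms of (\ref{telescope}), for all $y\in\cY$, can thus be estimated to any prescribed inverse-polynomial accuracy with probability at least $1-N^{-2}$. We take positive parts, normalize, and round the weights to a common polynomial denominator. This gives a probability measure $\nu$ on $\cY$ within $1/(2N)$ of the law of $Y_J$ in total variation. A maximal coupling of $Y\sim\nu$ with $Y_J$, together with (\ref{coupling}), proves (b).

In total we have used polynomially many batches of size $dN^{\cO(1)}$ and time $d^3N^{\cO(1)}$. The failure probability is at most $3N^{-2}\le1/N$.
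\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kmeans}]
Apply Theorem \ref{thm:summary} with $\varepsilon=1/N$ and a small constant $\gamma_0\le1/2$ in place of $\gamma$. Let $S\subset L$ be the output of the $\alpha$-approximation algorithm on $(\nu,L)$. The weights of $\nu$ have a polynomial denominator, so they can be realized by repeating points if necessary.

We first show that $L$ contains a nearly optimal solution. Consider the Voronoi partition of an optimal set of centers for $P$. Let its cells have masses $p_i$, conditional means $v_i$ and conditional variances $t_i^2$, so that $\sum_ip_it_i^2\le\cR_P^*$. If $p_i<2/N$, put $u_i=0$. Otherwise let $Q_i$ be $P$ conditioned on the part of the cell that lies in $B(v_i,t_i/\sqrt{\gamma_0})$. By Chebyshev's inequality, this discards at most a fraction $\gamma_0$ of the cell, so $Q_i\le NP$. By the Cauchy--Schwarz inequality, the mean of $Q_i$ is within $2\sqrt{\gamma_0}\,t_i$ of $v_i$. Part (a) gives $u_i\in L$ with $|u_i-v_i|\le3\sqrt{\gamma_0}\,t_i+\varepsilon$. Assigning this cell to $u_i$ costs $p_i(t_i^2+|u_i-v_i|^2)$. Thus $S_0=\{u_i\}\subset L$ satisfies
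\[
\cR_P(S_0)\le(1+18\gamma_0)\cR_P^*+2\varepsilon^2+2k/N.
\]

Next, all distances from $X$ or $Y$ to points of $L$ are at most $3$. Part (b) and Minkowski's inequality therefore give, for every nonempty $S'\subset L$,
\[
\big|\cR_\nu(S')^{1/2}-\cR_P(S')^{1/2}\big|\le\gamma_0\cR_P(S')^{1/2}+\varepsilon+3N^{-1/2}.
\]
We apply this to $S$ and $S_0$, and use $\cR_\nu(S)\le\alpha\cR_\nu(S_0)$ and $\cR_P(S_0)\le4$. This yields
\[
\cR_P(S)\le\alpha\Big(\frac{1+\gamma_0}{1-\gamma_0}\Big)^2(1+18\gamma_0)\,\cR_P^*+\cO\big(k/N+N^{-1/2}\big).
\]
It remains to choose $\gamma_0$ small in terms of $\alpha$ and $\gamma$, and $N$ a large constant multiple of $(k/\delta)^2$.
\end{proof}

\subsection{Hardness for a single bandwidth}\label{lower}

We show that a small bandwidth loses the necessary information, and that a large one hides it computationally. The second part rests on the connection between CLWE and periodic neurons found by \citet{song2021cryptographic}.

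\begin{proof}[Proof of Theorem \ref{thm:hard}]
\textbf{Step 1.} Excluding $s\le41\sqrt d$. For $b\in\{1,2\}$, let $P_b$ be uniform on the $k=d$ points of the first coordinate axis with coordinates
\[
\frac1d\cos\frac{(b+6j)\pi}{3k},\qquad j=0,\dots,k-1.
\]
The $2k$ angles, folded into $[0,\pi]$, are distinct multiples of $\pi/(3k)$. Hence the $2k$ points are at mutual distance at least $2d^{-1}\sin^2(\pi/(6k))\ge2/(9d^3)$. Any set $S$ of $k$ centers leaves at least $k$ of them at distance at least $1/(9d^3)$. For large $d$, this gives
\begin{equation}\label{two risks}
\cR_{P_1}(S)+\cR_{P_2}(S)\ge1/(81d^6)>2d^{-7}.
\end{equation}

For $1\le n<k$, the average over $j$ of $\cos(n(b+6j)\pi/(3k))$ is zero. Expanding in Chebyshev polynomials, we see that $P_1$ and $P_2$ have the same moments of order less than $k$. By Taylor's formula, $|\widehat P_1(\omega)-\widehat P_2(\omega)|\le2/k!\le\xi$ whenever the first coordinate of $\omega$ lies in $[-d,d]$. We thus obtain a $\xi$-accurate sketch of $P_2$ by reporting $\widehat P_1(\omega)$ at such frequencies and $\widehat P_2(\omega)$ at all others. If $s\le41\sqrt d$, it coincides with the exact sketch of $P_1$ with probability at least $1-2me^{-d/(2\cdot41^2)}=1-o(1)$. By (\ref{two risks}), no decoder succeeds on both sketches with probability $2/3$. Hence $s>41\sqrt d$ for all large $d$.

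\textbf{Step 2.} Solving CLWE. Given $m$ pairs $(y_j,z_j)$, draw $c$ uniformly from $B(0,1/2)\subset\bR^d$ and put
\[
g_j=\sqrt{2\pi}\,y_j,\qquad\omega_j=sg_j,\qquad Z_j=e^{2\pi iz_j}e^{i\langle\omega_j,c\rangle}.
\]
Run the decoder on the triples $(s,g_j,Z_j)$. Accept if it returns, within its time bound, at most $k$ centers, one of which is within distance $1/4$ of $c$.

If the $z_j$ are uniform, the input of the decoder is independent of $c$. The acceptance probability is then at most $k2^{-d}$. If the pairs follow (\ref{clwe}), then
\[
Z_j=e^{i\langle\omega_j,x\rangle}e^{2\pi ie_j},\qquad x=c+\frac{\sqrt{2\pi}\,\kappa}{s}\,w,\qquad|x-c|\le\frac{2\sqrt{2\pi}}{41}<\frac18.
\]
Since $\beta=\xi/d$, we have $2\pi|e_j|\le\xi$ for all $j$ with probability $1-o(1)$. Given $x$, the input therefore coincides with probability $1-o(1)$ with a $\xi$-accurate sketch of the point mass at $x\in\bB$. With probability at least $2/3-o(1)$, the decoder returns a center within $d^{-7/2}$ of $x$, and the test accepts.
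\end{proof}

\end{document}
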